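# Sampling thresholds for generalized functional feature regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized functional feature regression model relates a response to $d$ sparse indices of $K$ functional principal component scores, through an unknown link and unknown components of smoothness $r\ge2$. For $n$ subjects, the available theory gives asymptotic normality of the index coefficients only with at least $n^{1+1/r}$ measurements per curve. We study how many measurements $m$ are needed, assuming uniform random observation times, a smooth score density, moment conditions, an increasing link, and identified, nondegenerate indices. For fixed $K$, we construct a selection consistent estimator that is root-$n$ asymptotically normal once $m\ge n^{1/(2r)+\epsilon}$. We also give rates for diverging $K$, with no separate bound on the number of active scores. For fixed $K$ and $m\asymp n^\gamma$, the minimax exponent is $\min\{r/(2r+1),r\gamma/2\}$ for the unknown functions and, when $d=2$, $\min(1/2,r\gamma)$ for the coefficients. The lower bounds use binary responses, and hold even when the law of the curves and the index space are known.

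*Key words and phrases:* Functional principal component analysis (FPCA), Jackknife, Minimax rate, Orthogonal estimating equation, Unknown link.

## 1. Introduction

Functional covariates are recorded at finitely many times and with noise. Their principal component scores are therefore latent, and a regression on the scores is an errors-in-variables problem. A basic design question is how often each curve must be measured for this error to become negligible.

Several neighboring problems are well understood. Zhou et al. (2025) and Yan and Yao (2026b) studied FPCA under discrete observation, and Yan and Yao (2026a) obtained minimax rates for functional linear regression. With observed covariates, Horowitz and Mammen (2007) and Lin et al. (2018) treated additive models with an unknown link, and Peng et al. (2026) gave algorithms for additive index models with a known link. Li and Yin (2007) showed that, under normality, the *space* spanned by the indices is preserved under suitably adjusted measurement error. These results do not cover individual indices of latent scores under an unknown link.

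That model, the generalized functional feature regression (GFFR) model, was introduced by Zhong, Liu, Liu, Liang and Lin. Their Theorem 1 gives selection consistency, rates and asymptotic normality, and is to our knowledge the best available result for it. The table compares its requirements with ours. Here $c_0>1$ is the eigenvalue decay exponent, $s_0$ is the number of active scores, and arbitrarily small powers of $n$ are omitted.

| | Zhong et al. | This paper |
|---|---|---|
| Dimension, for consistency | $K^{c_0+3}\ll n^{1/2}$, $s_0\ll n^{1/8}$ | $K^{c_0+1}\ll n^{1/2}$ |
| $m$, for consistency | at least $K^{2c_0+5}$ | $K^{c_0}$ |
| $m$, for normality | at least $n^{1+1/r}K^{2c_0+5}$ | $n^{1/(2r)}K^{c_0}+K^{2c_0+2}$ |
| Discretization error of coefficients, fixed $K$ | $m^{-r/(2r+2)}$ | $m^{-r}$ |
| Discretization error of functions, fixed $K$ | $m^{-r/(2r+2)}$ | $m^{-r/2}$ |

Our estimator is different from theirs, and the assumptions are not nested. We require uniform random times, a smooth score density, stronger moment conditions, an increasing link, and explicit identification and nondegeneracy conditions. We do not require independent scores or a known variance function.

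We also show that the exponent in $m^{-r/2}$ is optimal for every $d\ge2$, and that the exponent in $m^{-r}$ is optimal for $d=2$, the value used in the applications of Zhong et al. Thus, for $r=d=2$ and fixed $K$, the sampling requirement falls from $n^{3/2}$ to $n^{1/4+\epsilon}$, and $1/4$ cannot be lowered.

Several tools are borrowed. Extrapolation in the number of measurements follows Cook and Stefanski (1994) and Dhaene and Jochmans (2015). Orthogonal equations with cross-fitting are as in Chernozhukov et al. (2018). Hiding oscillations under measurement error is standard in deconvolution (Fan and Truong, 1993), and resonance among three phases is familiar from Joly et al. (1995). Our contributions are an explicit orthogonal equation for GFFR whose remainder loses no derivative, and a construction in which oscillations of the link and components imitate a rotation of the indices.

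Section 2 introduces the model and the estimating equations, and Section 3 assembles the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2. Model and Estimation

### 2.1 Model

For $n$ i.i.d. subjects we observe $Y_i$ and $(t_{il},Z_{il})$, $l=1,\dots,m$, where

$$Z_{il}=X_i(t_{il})+e_{il}\in\mathbb R^p,\qquad X_i=\mu+\sum_{k=1}^K u_{ik}\phi_k. \tag{2.1}$$

Here $Eu_i=0$, $\operatorname{cov}(u_i)=I_K$, and $\phi_k=\lambda_k^{1/2}\varphi_k$ with orthonormal $\varphi_k$ and $\lambda_1>\dots>\lambda_K>\lambda_{K+1}=0$. The times are i.i.d. uniform on $[0,1]$ and the errors are i.i.d. and centered. Times, errors and $(u_i,Y_i)$ are mutually independent. The numbers $p$ and $d\ge2$ are fixed, while $K\ge d$ and $m$ may depend on $n$.

For $\theta=(H,g,\psi)$ with $H\in\mathbb R^{d\times K}$, put $\Psi(x)=\sum_{j=1}^d\psi_j(x_j)$, $F=g\circ\Psi$ and $f_\theta(v)=F(Hv)$. The regression model is

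$$Y_i=f_{\theta_0}(u_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid u_i)=0. \tag{2.2}$$

Let $S$ be the set of nonzero columns of $H_0$.

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For integer $r$, the Hölder space $C^r$ consists of functions with a Lipschitz $(r-1)$th derivative. Positive constants $c,C$ do not depend on $n,m,K$.

Fix compact boxes $Q^\circ=\prod_jI_j^\circ\subset Q=\prod_jI_j$ and $R$ in $\mathbb R^d$, all with nonempty interior. The true $\theta_0$ lies in a given set $\Theta$ whose members satisfy the following condition.

**(C1)** $HH^\top=I_d$, $\int_{I_j}\psi_j=0$ and $\sum_j\int_{I_j}\psi_j^2=1$. The $C^r(\mathbb R)$ norms of $g$ and $\psi_j$ are at most $L_0$, where $r\ge2$, and $g'\ge c$ on $[-dL_0-1,dL_0+1]$.

The loss for the functions is

$$\mathcal D(\theta,\theta_0)=\|(g-g_0)\circ\Psi_0\|_{L^2(Q)}+\sum_j\|\psi_j-\psi_{0j}\|_{L^2(I_j)}.$$

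### 2.2 Estimation

Divide the subjects into four equal folds, discarding at most three subjects. Let $\mathbb P_1,\dots,\mathbb P_4$ denote the fold averages.

**Scores.** Let $\mathcal P$ be the coordinatewise $L^2$ projection onto piecewise polynomials of degree $\lceil r\rceil$ on $m$ equal cells, and let $P(s,t)$ be its kernel. With $\hat X_{il}=P(\cdot,t_{il})Z_{il}$, we use the usual off-diagonal sieve estimator (see Yan and Yao, 2026b):

$$\hat\mu=\mathbb P_1\frac1m\sum_l\hat X_{il},\qquad \hat G=\mathbb P_1\frac{\sum_{l\ne l'}\hat X_{il}\otimes\hat X_{il'}}{m(m-1)}-\hat\mu\otimes\hat\mu .$$

Its leading eigenpairs are $(\hat\lambda_k,\hat\varphi_k)$, with the customary sign convention $\langle\hat\varphi_k,\varphi_k\rangle\ge0$. For $i$ outside fold 1 and $m_j=\lfloor m/j\rfloor$, $j=1,\dots,J$, define

$$W^{(j)}_{ik}=\hat\lambda_k^{-1/2}\Big\{\frac1{m_j}\sum_{l\le m_j}\hat\varphi_k(t_{il})^\top Z_{il}-\langle\hat\varphi_k,\hat\mu\rangle\Big\}.$$

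Given fold 1 and $u_i$, each $W_i^{(j)}$ has mean $V_i=Au_i+b$, where $A_{kl}=\hat\lambda_k^{-1/2}\langle\hat\varphi_k,\phi_l\rangle$ and $b_k=\hat\lambda_k^{-1/2}\langle\hat\varphi_k,\mu-\hat\mu\rangle$.

**Bias correction.** Choose weights with $\sum_j\varpi_j=1$ and $\sum_j\varpi_jm_j^{-l}=0$ for $1\le l<J$. They are bounded because $m/m_j\to j$ as $m\to\infty$. For a function $f(Y,v)$, put

$$\mathcal Jf=\sum_{j=1}^J\varpi_jf(Y_i,W_i^{(j)}).$$

**An orthogonal instrument.** Suppose that each $\psi_j'$ is nonzero on $I_j^\circ$, and use the coordinates $y=\psi(x)=(\psi_j(x_j))_j$ on $Q^\circ$. Let $\mathbf s(y)$ be the skew matrix with entries

$$s_{jk}(y)=\{\psi_j'(x_j)x_k-\psi_k'(x_k)x_j\}/2 .$$

Let $\mathcal N$ be the space of functions $\sum_jf_j(y_j)+f_0(\sum_jy_j)$ with continuous $f_0,\dots,f_d$. Let $\mathbf z^\circ$ be the entrywise residual of the $L^2(R)$ projection of $\mathbf s$ onto the closure of $\mathcal N$, extended by zero outside $R$. Let $\mathbf z$ be its convolution with a smooth probability density supported in a ball of radius $\varsigma$ about the origin. Since $\mathcal N$ is translation invariant,

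$$\int\mathbf z(y)f(y)\,dy=0\qquad\text{for all }f\in\mathcal N. \tag{2.3}$$

Put $\mathbf q(x)=\mathbf z(\psi(x))\prod_j|\psi_j'(x_j)|/g'(\Psi(x))$ on $Q^\circ$, and $\mathbf q=0$ elsewhere. Fix a smooth nonzero $w\ge0$ supported in the interior of $Q$.

For a random vector $V$, let $\varrho$ be the density of $HV$ and let $\eta(x)=E(V\mid HV=x)$. With $x=Hv$, define

$$T(v)=w(x)\nabla F(x)\{v-\eta(x)\}^\top(I-H^\top H)+\mathbf q(x)H/\varrho(x), \tag{2.4}$$

$$\mathcal M\Delta=E\{T(V)\,\nabla F(HV)^\top\Delta V\},\qquad\Delta\in\mathbb R^{d\times K}.$$

Both take values in the tangent space $\mathcal T_H=\{\Delta:\Delta H^\top+H\Delta^\top=0\}$. We write $\mathcal M^-$ for the projection onto $\mathcal T_H$ followed by the inverse of $\mathcal M$ on $\mathcal T_H$. A subscript $0$ marks these objects for the pair $(\theta_0,u)$.

## 3. Algorithm

### 3.1 A four-fold procedure

Let $\theta^h$ be $\theta$ with $g$ and the $\psi_j$ convolved with a kernel $\mathsf k$ at bandwidth $h$.

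1. Compute $\hat\mu$ and $\hat G$ from fold 1.
2. Let $\bar\theta$ minimize $\mathbb P_2\mathcal J(f_{\theta^h}^2-2Yf_{\theta^h})$ over $\Theta$, to within $1/n$. The pilot is $\tilde\theta=\bar\theta^h=(\tilde H,\tilde g,\tilde\psi)$.
3. Put $(\hat\varrho,\hat\varrho\hat\eta)(x)=\mathbb P_3\mathcal J\{(1,v)\mathsf k_\hbar(x-\tilde Hv)\}$, using the product kernel at bandwidth $\hbar$. Form $\hat T$ by (2.4) from $\tilde\theta,\hat\varrho,\hat\eta$.
4. Compute $\check H=\tilde H+\hat{\mathcal M}^-U$, where
$$U=\mathbb P_4\mathcal J\{\hat T(Y-f_{\tilde\theta})\},\qquad\hat{\mathcal M}\Delta=\mathbb P_4\mathcal J\{\hat T(v)\nabla\tilde F(\tilde Hv)^\top\Delta v\}.$$
5. Average $\check H$ over the four cyclic orderings of the folds. Obtain $\hat H$ by setting to zero all columns of norm at most $\lambda^*$.

The functions are estimated by $(\tilde g,\tilde\psi)$. The score estimator is $\hat u_i=W_i^{(1)}$, from an ordering in which $i$ is outside fold 1. If a step is undefined we return zero, an event shown below to have vanishing probability.

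### 3.2 Selection of tuning parameters

Put $\kappa=K^{c_0+1}$ and $\tau=(K^{c_0}/m)^{1/2}$. Fix any sufficiently small $\epsilon>0$, and take

$$h=n^\epsilon\tau,\qquad J=\lceil2/\epsilon\rceil,\qquad M=\lceil(8r+4)(2J+2d)\rceil,\qquad\hbar=n^{-1/M}.$$

The kernel $\mathsf k$ is smooth, compactly supported and of order $M$. The radius $\varsigma$ is a sufficiently small constant.

## 4. Theoretical properties

We use the following conditions.

**(A1)** The $C^r[0,1]$ norms of $\mu$ and the $\phi_k$ are at most $C$, and $\sup_t\sum_k\|\phi_k(t)\|^2\le C$. For some $c_0>1$, $\lambda_K\ge cK^{-c_0}$ and $\lambda_k-\lambda_{k+1}\ge cK^{-c_0-1}$ for $k\le K$.

**(A2)** $E\|e\|^q\le C_q$ for all $q$, $E(e^{c|\varepsilon|}\mid u)\le C$ and $E(\varepsilon^2\mid u)\ge c$.

**(A3)** The vector $u$ has a $C^\infty$ density $p_u$. For all integers $q\ge1$ and unit vectors $v$,
$$E|v^\top u|^q+E|(\partial_vp_u/p_u)(u)|^q+E|(\partial_v^qp_u/p_u)(u)|^2\le C_q.$$

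**(A4)** $\varrho_0\ge c$ on $Q$, $|\psi_{0j}'|\ge c$ on $I_j^\circ$, and $\psi_0(Q^\circ)$ contains the $c$-neighborhood of $R$.

**(A5)**

- (a) For each $t>0$, $\|f_\theta(u)-f_{\theta_0}(u)\|_2\ge c_t>0$ whenever $\theta\in\Theta$ and $\|H-H_0\|\ge t$.
- (b) $\|\langle\Omega,\mathbf z_0^\circ\rangle\|_{L^2(R)}\ge c\|\Omega\|$ for all skew $\Omega$.
- (c) With $x=H_0u$, $E[w(x)\{\nabla F_0(x)^\top\Delta(u-\eta_0(x))\}^2]\ge c\|\Delta\|^2$ whenever $\Delta H_0^\top=0$.

**(A6)** $\kappa n^{-1/2}+\tau\le n^{-c}$.

Condition (A3) holds for i.i.d. scores with a smooth density $p_1$ such that $u_1$ and all the ratios $p_1^{(j)}/p_1$ have moments of every order. For the first two terms, use Rosenthal's inequality. For the third, expand $\partial_v^qp_u/p_u$ and note that terms involving different sets of coordinates are uncorrelated. Normal and logistic scores are examples.

Condition (A5)(a) is identifiability, with the order and signs of the rows fixed by $\Theta$. Normalization alone does not give it, as $\Psi(x)=x_1^2+x_2^2$ shows. Parts (b) and (c) require positive information for rotations within the index space and for movements of that space.

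We begin with the preliminary estimators. Put

$$\delta_n=n^{-r/(2r+1)}+\kappa n^{-1/2}+h^r,\qquad\rho_n=\kappa n^{-1/2}+h^{2r}.$$

**Lemma 1.** *Under (C1) and (A1)–(A6), for each $i$,*
$$\|\hat u_i-u_i\|=O_p\{\kappa n^{-1/2}+(\kappa/m)^{1/2}\},\qquad\|\tilde H-H_0\|+\mathcal D(\tilde\theta,\theta_0)=O_p(\delta_n).$$

### Main results

Define the matrix $\Xi(u)$ by $\Xi_{kl}=\lambda_lu_ku_l/(\lambda_k-\lambda_l)$ for $k\ne l$ and $\Xi_{kk}=(1-u_k^2)/2$. Put

$$\zeta=\mathcal M_0^-\big[T_0(u)\varepsilon-\mathcal M_0\{H_0\Xi(u)\}\big].$$

**Theorem 1.** *Assume (C1), (A1)–(A6) and $\rho_n\ll\lambda^*\ll\min_{k\in S}\|H_{0,\cdot k}\|$.*

*(i) Sparsity: with probability tending to one, the nonzero columns of $\hat H$ are exactly those in $S$.*

*(ii) Convergence rate: $\|\hat H-H_0\|=O_p(\rho_n)$. The same rate holds for $\check H$ without any condition on the column norms.*

*(iii) Asymptotic normality: suppose also that $\kappa^2=o\{\min(n^{1/2},m)\}$ and $h^{2r}=o(n^{-1/2})$. For nonrandom unit matrices $a\in\mathcal T_{H_0}$ whose columns vanish outside $S$, we have $\sigma_a^2=E\langle a,\zeta\rangle^2\ge c$ and*
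$$\sqrt n\,\langle a,\hat H-H_0\rangle/\sigma_a\to N(0,1)\quad\text{in distribution}.$$

*These statements and Lemma 1 are uniform over models that satisfy the conditions with common constants.*

**Remark 1.** The influence function $\zeta$ does not involve the times or the measurement errors. Its second term is the cost of estimating the eigenbasis, which remains for fully observed curves. Wong et al. (2019) found a term of this kind in partially linear additive models.

For the lower bounds we use a smaller experiment, in which (A6) is not required.

**(B)** We have $p=1$, standard normal errors and a Bernoulli response. The functions $\mu,\phi_k,p_u$ are known and satisfy (A1) and (A3). The center $\theta_*$ satisfies (C1), with fixed $C^\infty$ functions $g_*,\psi_*$ and $0<g_*<1$. The vector $H_*u$ lies in a fixed compact subset of the interior of a compact box $\mathcal U=\prod_j\mathcal U_j$, and $\psi_{*j}'\ne0$ on $\mathcal U_j$.

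Let $\Theta_*$ consist of all $\theta$, normalized as in (C1), for which $\|H-H_*\|+\|g-g_*\|_{C^r}+\sum_j\|\psi_j-\psi_{*j}\|_{C^r}$ is at most a small fixed radius. With $\phi=(\phi_1,\dots,\phi_K)^\top$, put

$$\tau_*=\{1+m\sup_t\|H_*\phi(t)\|^2\}^{-1/2}\ge cm^{-1/2}.$$

Call $r_n$ a *lower rate* for a loss if, for some $c>0$,
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta_*}P_\theta(\text{loss}\ge cr_n)>0.$$

**Example 1.** Take i.i.d. scores whose density is a standardized version of $C\exp\{-1/(1-x^2)\}1(|x|<1)$. Let $\mu=0$ and $\phi_k(t)=\sqrt2k^{-c_0/2}\cos(\pi kt)$, with $c_0\ge2r$ if $K$ is unbounded. Let $H_*=(0,I_d)$ and, on $\mathcal U$,

$$F_*(x)=\Phi\Big\{\sum_{j<d}j(x_j+x_0)^2/2+x_d\Big\}.$$

Here $\Phi$ is the standard normal distribution function, and the constant $x_0$ makes $x_j+x_0>0$ on $\mathcal U$. Extend the components smoothly and normalize them. Take $Q=Q^\circ$ in the interior of the support of $H_*u$, and $R$ in the interior of $\psi_*(Q)$. In this example $\tau_*\asymp\min(1,\tau)$.

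**Theorem 2.** *Under (B), the following hold for every $\epsilon>0$.*

*(i) $n^{-r/(2r+1)}+n^{-\epsilon}\tau_*^{r}$ is a lower rate for $\mathcal D$.*

*(ii) $n^{-1/2}+n^{-\epsilon}\tau_*^{r+d(r-1)}$ is a lower rate for $\|\hat H-H\|$.*

*(iii) In Example 1 with $d=2$, $n^{-1/2}+n^{-\epsilon}\tau_*^{2r}$ is a lower rate for $\|\hat H-H\|$.*

*These bounds remain valid when the row space of $H$ is known. If $\theta_*$ satisfies (A4) and (A5)(b,c), as it does in Example 1, then (A1)–(A5) hold uniformly on $\Theta=\Theta_*$ for a sufficiently small radius.*

Three cases illustrate the theorems. By the minimax exponent we mean the supremum of those $\beta$ for which the rate $n^{-\beta}$ is uniformly attainable.

**Case 1.** Let $K$ be fixed and $m\asymp n^\gamma$ with $\gamma>0$. Consider any class that satisfies our conditions and contains the neighborhood in Example 1. The minimax exponent for the functions is $\min\{r/(2r+1),r\gamma/2\}$. For $d=2$, the minimax exponent for $H$ is $\min(1/2,r\gamma)$. Root-$n$ estimation is then possible for $\gamma>1/(2r)$ and impossible for $\gamma<1/(2r)$.

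**Case 2.** If $r=d=2$, then $r+d(r-1)=2r$. For fixed $K$, the threshold exponent $1/4$ is therefore sharp near *every* center satisfying (B), (A4) and (A5)(b,c).

**Case 3.** If $K$ diverges and $c_0\ge2r$, Example 1 matches the discretization terms $(K^{c_0}/m)^{r/2}$ and, for $d=2$, $(K^{c_0}/m)^r$, up to $n^\epsilon$. If $m$ is bounded, no estimator of $H$ has a polynomial rate uniformly on $\Theta_*$, for any $d\ge2$.

**Remark 2.** The order $n^{1/(2r)}$ also arises in covariance estimation (Yan and Yao, 2026b), where $r$ is the smoothness of the covariance. The cause here is different. In Theorem 2 the covariance is known, and the exponent comes from the smoothness of $g$ and $\psi$.

## 5. Concluding Remarks

Under the stated conditions, the GFFR coefficients admit root-$n$ inference from far fewer measurements than were previously required. For two indices and fixed $K$, the required exponent is determined exactly.

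Some questions remain open. The bounds differ by a factor $n^\epsilon$, so the boundary $\gamma=1/(2r)$ is not settled. For $d\ge3$ we only locate the root-$n$ threshold exponent between $1/\{r+d(r-1)\}$ and $1/(2r)$. We do not claim that the factor $\kappa$ is optimal or that $\zeta$ is efficient. Step 2 is a nonconvex minimization, whose computation we have not studied.

## Supplementary Material

Put $\alpha=\kappa(n^{-1/2}+m^{-r})$. Since $rc_0>c_0+1$, we have $\kappa m^{-r}\le\tau^{2r}$. Hence $\alpha\le\rho_n\le\delta_n\to0$ and $\delta_n^2\le C\rho_n$. Also $(\tau/h)^J\le n^{-2}$.

Expectations for a fold are conditional on the earlier folds. Earlier $O_p$ bounds are used on events of probability arbitrarily close to one.

### S1. The estimated scores

The first lemma is a perturbation expansion of the type in Hall and Hosseini-Nasab (2006).

**Lemma S1.** *We have $\|A-I\|+\|b\|=O_p(\alpha)$ and $P(\hat\lambda_K\ge\lambda_K/2)\to1$. For nonrandom $D$ with $\|D\|\le C$,*
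$$\langle D,A-I\rangle=\mathbb P_1\langle D,\Xi(u)\rangle+O_p\{\kappa(nm)^{-1/2}+\kappa m^{-r}+\alpha^2\}.$$

*Proof.* Let $G=\sum_k\phi_k\otimes\phi_k$, $X^c=X-\mu$ and $\xi_l=\hat X_l-\mathcal PX$. Then

$$\hat G=\mathbb P_1(\mathcal PX^c)^{\otimes2}+\mathbb P_1\mathcal R-(\hat\mu-\mathcal P\mu)^{\otimes2},$$

where $\mathcal R=\bar\xi\otimes\mathcal PX^c+\mathcal PX^c\otimes\bar\xi+\{m(m-1)\}^{-1}\sum_{l\ne l'}\xi_l\otimes\xi_{l'}$.

Given $X$, the $\xi_l$ are i.i.d. and centered. Since $P(t,t)\le Cm$,

$$E(\|\xi_l\|^2\mid X)\le Cm(1+\|X\|^2),\qquad E(\langle f,\xi_l\rangle^2\mid X)\le C\int\|\mathcal Pf(t)\|^2\{1+\|X(t)\|^2\}\,dt.$$

By (A3), the $L^4$ and $L^2$ norms of linear forms in $u$ are comparable. Therefore $E\|\mathcal R\|^2\le C$, and $E\langle\mathcal L,\mathcal R\rangle^2\le C\|\mathcal L\|^2/m$ for every nonrandom Hilbert–Schmidt operator $\mathcal L$. Also $\|\hat\mu-\mathcal P\mu\|=O_p(n^{-1/2})$.

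Removing $\mathcal P$ from the first term of $\hat G$ changes its mean by $O(m^{-r})$, because $\|(I-\mathcal P)G\|^2=\sum_k\lambda_k\|(I-\mathcal P)\phi_k\|^2$. It changes the centered part by $O_p\{(K/n)^{1/2}m^{-r}\}$. Thus $\mathcal E=\hat G-G$ satisfies $\|\mathcal E\|+\|\hat\mu-\mu\|=O_p(\alpha/\kappa)$, and

$$\langle\mathcal L,\mathcal E\rangle=\mathbb P_1\langle\mathcal L,(X^c)^{\otimes2}-G\rangle+\|\mathcal L\|\,O_p\{(nm)^{-1/2}+m^{-r}+n^{-1}\}. \tag{S.1}$$

Weyl's inequality now gives the claims on $\hat\lambda_K$ and $b$.

Complete $(\varphi_l)$ to a basis, with $\lambda_l=0$ for $l>K$. The identity

$$(\hat\lambda_k-\lambda_l)\langle\hat\varphi_k,\varphi_l\rangle=\langle\hat\varphi_k,\mathcal E\varphi_l\rangle \tag{S.2}$$

and (A1) give $\sum_{k\le K}\|\hat\varphi_k-\varphi_k\|^2=O_p(\alpha^2)$. Put $\gamma_{kl}=(\lambda_l/\lambda_k)^{1/2}/(\lambda_k-\lambda_l)$ for $k\ne l$, and $\gamma_{kk}=-1/(2\lambda_k)$. Treating $\lambda_l\le2\lambda_k$ and $\lambda_l>2\lambda_k$ separately shows that $|\gamma_{kl}|\le C\kappa$.

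By (S.2), $A_{kl}=\gamma_{kl}\{1+O_p(\alpha)\}\langle\hat\varphi_k,\mathcal E\varphi_l\rangle$, uniformly in $k\ne l$. The same formula with $l=k$ holds for $A_{kk}-\langle\hat\varphi_k,\varphi_k\rangle$, and $1-\langle\hat\varphi_k,\varphi_k\rangle=\|\hat\varphi_k-\varphi_k\|^2/2$. Replacing $\hat\varphi_k$ by $\varphi_k$ yields, in Frobenius norm,

$$A-I=\big(\gamma_{kl}\langle\varphi_k,\mathcal E\varphi_l\rangle\big)_{k,l\le K}+O_p(\alpha^2).$$

This bounds $A-I$. The expansion follows from (S.1), applied with $\|\mathcal L\|\le C\kappa$. ∎

**Lemma S2.** *On the events of Lemma S1, the following hold for $W=W^{(j)}$ and every $q\ge2$.*

*(a) The vector $V$ satisfies (A3). Let $HH^\top=I_d$, and let $\ell$ be a product of at most two unit linear forms, possibly the empty product. Then $\varrho(x)E\{\ell(V)\mid HV=x\}$ is bounded in every $C^k(\mathbb R^d)$. The same holds for $u$.*

*(b) $E|v^\top(W-V)|^q\le C_q\tau^q$ for unit $v$.*

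*(c) Let $B$ have a bounded number of orthonormal rows. Let $f(v)$ depend only on $Bv$, with $J$th derivative bounded by $\Lambda(1+\|Bv\|)^2$. Then $|E\mathcal J(Y^sf)-EY^sf(V)|\le C\Lambda\tau^J$ for $s=0,1$.*

*(d) If $0\le f\le1$ is smooth, has bounded gradient and depends on at most $2d$ linear forms, then $Ef(W)\le C_q\{Ef(u)+\tau^q+\alpha^q\}$.*

*Proof.* (a) An affine map close to the identity preserves (A3). A derivative of the stated function is the integral, over the null space of $H$, of a derivative of $\ell p_V$ along rows of $H$. Its $L^1$ norm is bounded by (A3), polarization and the Cauchy–Schwarz inequality. Now use the embedding $W^{k+d,1}(\mathbb R^d)\subset C^k(\mathbb R^d)$.

(b) Write $W=\bar Au+\bar b$. Here $(\bar A,\bar b)$ is an average of $m_j$ i.i.d. terms that are independent of $(u,Y)$ and have mean $(A,b)$. The function $\beta_v=\sum_kv_k\hat\lambda_k^{-1/2}\hat\varphi_k$ lies in the range of $\mathcal P$, so

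$$\|\beta_v\|^2\le CK^{c_0},\qquad\|\beta_v\|_\infty^2\le CmK^{c_0}.$$

Up to an additive constant, each term of $(v^\top\bar A,v^\top\bar b)$ has norm at most $C\|\beta_v(t)\|(1+\|e\|)$. Its $q$th moment is thus at most $C_qK^{c_0q/2}m^{q/2-1}$. Rosenthal's inequality in Hilbert space gives

$$E\|v^\top(\bar A-A)\|^q+E|v^\top(\bar b-b)|^q\le C_q\tau^q. \tag{S.3}$$

Together with (A3), this proves (b).

(c) Expand $f(W^{(j)})$ about $V$ to order $J-1$. Given $(u,Y)$, each moment of $W^{(j)}-V$ of order $1,\dots,J-1$ is a polynomial in $1/m_j$ of degree less than $J$. The polynomial has no constant term and does not depend on $j$, so the weights annihilate it. Part (b) and Hölder's inequality bound the remainder.

(d) Let $\Pi$ project onto the span of the linear forms. Condition on $\Delta=\Pi(\bar A-I)$ and $\beta=\Pi\bar b$, and put $\sigma=\|\Delta\|+\|\beta\|$. Suppose that $\sigma\le1/2$, and let $\Lambda(s)=Ef\{u+s(\Delta u+\beta)\}$ for $0\le s\le1$.

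The field $\mathbf v(u)=(I+s\Delta)^{-1}(\Delta u+\beta)$ takes values in the range of $\Pi$. Integration by parts gives

$$\Lambda'(s)=-E\big[f\{u+s(\Delta u+\beta)\}\,(\operatorname{div}\mathbf v+\mathbf v^\top\nabla p_u/p_u)\big].$$

By (A3) and Hölder's inequality, $|\Lambda'|\le C_q\sigma\Lambda^{1-1/q}$. Hence $\Lambda(1)\le C_q\{\Lambda(0)+\sigma^q\}$. This inequality is trivial for $\sigma>1/2$. Finally, $E\sigma^q\le C_q(\tau^q+\alpha^q)$ by (S.3). ∎

### S2. Orthogonality and stability

**Lemma S3.** *Let $V$ satisfy (A3). Let $\theta$ have orthonormal rows, bounded $C^2$ norms and $g'\ge c$ on the range of $\Psi$, and let $(\theta,V)$ satisfy (A4). Let $\theta^\dagger=(H+\Delta,g^\dagger,\psi^\dagger)$ have bounded $C^2$ norms, and put $\sigma=\|\Delta\|+\mathcal D(\theta^\dagger,\theta)$. Then*
$$\big\|E[T(V)\{f_{\theta^\dagger}(V)-f_\theta(V)\}]-\mathcal M\Delta\big\|\le C\sigma^2.$$

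*Proof.* Take the inner product with a unit matrix $a$. The variable $\langle a,T(V)\rangle$ has bounded moments. With $x=HV$,

$$f_{\theta^\dagger}(V)-f_\theta(V)=\nabla F(x)^\top\Delta V+\nabla(F^\dagger-F)(x)^\top\Delta V+(F^\dagger-F)(x)+O(\|\Delta V\|^2).$$

The first term gives $\langle a,\mathcal M\Delta\rangle$, and the last gives $O(\sigma^2)$.

The second term gives $\int\nabla(F^\dagger-F)^\top\mathbf k\,dx$, where $\mathbf k(x)=\varrho(x)E\{\langle a,T\rangle\Delta V\mid x\}$. By Lemma S2(a), $\mathbf k$ is $C\|\Delta\|$-Lipschitz, and it is supported inside $Q$. Integration by parts bounds this term by $C\|\Delta\|\,\|F^\dagger-F\|_{L^2(Q)}\le C\sigma^2$.

For the third term, the first part of (2.4) has conditional mean zero given $x$. Put $t=\sum_jy_j$, $D_j=(\psi_j^\dagger-\psi_j)\circ\psi_j^{-1}$ and $D=\sum_jD_j(y_j)$. It remains to bound

$$\int\frac{\mathbf z(y)}{g'(t)}\Big\{(g^\dagger-g)(t)+g'(t)D+(g^\dagger-g)'(t)D+O(D^2)\Big\}dy.$$

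The first two summands vanish by (2.3), and the fourth contributes $O(\sigma^2)$. For the third, choose $k\ne j$ and write

$$(g^\dagger-g)'(t)D_j(y_j)=\partial_k\{(g^\dagger-g)(t)D_j(y_j)\}.$$

The function $\mathbf z/g'$ is Lipschitz with compact support. Integration by parts in $y_k$ and the Cauchy–Schwarz inequality give $O(\sigma^2)$. ∎

**Lemma S4.** *Under (C1), (A3), (A4) and (A5)(b,c), the operator $\mathcal M_0^-$ exists and has bounded operator norm. Moreover, there is $c_*>0$ such that every $\theta\in\Theta$ with $\|H-H_0\|\le c_*$ satisfies*
$$\|H-H_0\|+\mathcal D(\theta,\theta_0)\le C\|f_\theta(u)-f_{\theta_0}(u)\|_2.$$

*Proof.* The space $\mathcal T_{H_0}$ is the orthogonal sum of $\{\Omega H_0:\Omega\text{ skew}\}$ and $\{\Delta:\Delta H_0^\top=0\}$. The bounded operator $\mathcal M_0$ maps the first space into itself. Since $\mathbf s_0$ is Lipschitz,

$$\langle\Omega H_0,\mathcal M_0(\Omega H_0)\rangle=\int\langle\Omega,\mathbf z_0\rangle\langle\Omega,\mathbf s_0\rangle\,dy=\|\langle\Omega,\mathbf z_0^\circ\rangle\|_{L^2(R)}^2+O(\varsigma)\|\Omega\|^2.$$

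For small $\varsigma$ this is at least $c\|\Omega\|^2$. On the second space, the quadratic form is the one in (A5)(c). The operator is block triangular with coercive diagonal blocks, which proves the first claim.

Put $D=\|f_\theta(u)-f_{\theta_0}(u)\|_2$ and $\sigma=D+\|H-H_0\|$. Then $\|F-F_0\|_{L^2(Q)}\le C\sigma$. Extend $g$ linearly beyond $[-dL_0,dL_0]$, and let $\Gamma=g^{-1}\circ g_0$. This function increases on the range of $\Psi_0$, and

$$\|\Psi-\Gamma\circ\Psi_0\|_{L^2(Q)}\le C\sigma.$$

Fix $j\ne k$. For $l\ne j$, use the variables $y_l=\psi_{0l}(x_l)$ on $I_l^\circ$. Let $\chi_l$ be smooth probability densities supported inside the sides of $R$, and define

$$\bar\Gamma(t)=\int\Gamma\Big(t+\sum_{l\ne j}y_l\Big)\prod_{l\ne j}\chi_l(y_l)\,dy_l,\qquad\beta_k=-\int(\psi_k\circ\psi_{0k}^{-1})\chi_k'.$$

Integrate $\Psi-\Gamma\circ\Psi_0$ against $\prod_{l\ne j}\chi_l$, and then against the same product with $-\chi_k'$ in place of $\chi_k$. In $L^2(I_j)$, this gives

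$$\psi_j-\bar\Gamma\circ\psi_{0j}=\text{const}+O(\sigma),\qquad\bar\Gamma'\circ\psi_{0j}=\beta_k+O(\sigma).$$

The second relation shows that $\bar\Gamma\circ\psi_{0j}-\beta_k\psi_{0j}$ has derivative $O(\sigma)$ in $L^2(I_j)$, and that $\beta_k\ge-C\sigma$. Poincaré's inequality and the centering in (C1) give $\|\psi_j-\beta_k\psi_{0j}\|_{L^2(I_j)}\le C\sigma$.

Inserting this in the definition of $\beta_j$ gives $\beta_j=\beta_k+O(\sigma)$. The scale normalization then gives $\beta_k=1+O(\sigma)$. Hence $\sum_j\|\psi_j-\psi_{0j}\|_{L^2(I_j)}\le C\sigma$. Since $g$ is Lipschitz, $\mathcal D(\theta,\theta_0)\le C\sigma$.

Lemma S3 now gives $\|\mathcal M_0(H-H_0)\|\le C(D+\sigma^2)$. Both matrices have orthonormal rows, so $H-H_0$ is within $\|H-H_0\|^2$ of $\mathcal T_{H_0}$. As $D$ is bounded, $\|H-H_0\|\le C(D+\|H-H_0\|^2)$. Taking $c_*$ small completes the proof. ∎

### S3. Proof of Lemma 1

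The score bound follows from Lemmas S1 and S2(b), because $K\tau^2=\kappa/m$.

Let $f^\circ=f_{\theta_0^h}$. For $f=f_{\theta^h}$, put $D(f)=\|f(u)-f^\circ(u)\|_2$. Smoothing changes $f_\theta$ by $O(h^r)$ uniformly, and the $J$th derivatives of $f$ and $f^2$ are $O(h^{-J})$. By Lemma S2(c), the expected criterion is

$$\|f(V)-f_{\theta_0}(u)\|_2^2+\text{const}+O(n^{-2}).$$

Since $\|f(V)-f(u)\|_2\le C\alpha$, its excess over the value at $f^\circ$ is at least $D(f)^2/2-C\delta_n^2$.

We next bound the stochastic part. For each $W=W^{(j)}$, the class of functions $f$ satisfies

$$\log N_{[\,]}\{t,L^2(W)\}\le Ct^{-1/r}+CK\log(CK/t).$$

To see this, cover $H$ at radius $t/\sqrt K$ and $g$ at uniform radius $t$. On each interval $[k,k+1]$, cover $\psi_j$ at uniform radius $t(1+|k|)^{2r}$. A $C^r$ ball on a bounded interval has uniform entropy $O(t^{-1/r})$, so these entropies are summable in $k$. The resulting brackets have width at most $Ct\{(1+\|H'v\|)^{2r}+\|v\|/\sqrt K\}$, with $H'$ in the net. This width is $O(t)$ in $L^2(W)$.

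If $D(f)\le t$ and $t\ge\delta_n$, Lemma S2(d) with $q=2r$ gives $\|(f-f^\circ)(W)\|_2\le Ct$.

We use Lemma 3.4.3 of van der Vaart and Wellner (1996). It concerns a class of radius $t$ in the Bernstein norm $\{2E(e^{|f|}-1-|f|)\}^{1/2}$, with bracketing integral $\mathcal I(t)=\int_0^t(1+\log N_{[\,]})^{1/2}$ in that norm. It states that the expected supremum of the empirical process is at most $C\mathcal I(t)\{1+\mathcal I(t)/(t^2\sqrt n)\}$.

Loss differences are bounded by $C(1+|Y|)$ times the corresponding differences of $f$, and $E(e^{c|Y|}\mid W)\le C$. After multiplication by a small constant, their Bernstein norms are therefore controlled by the $L^2(W)$ norms above. For $\delta_n\le t\le C$,

$$\mathcal I(Ct)\le C\{t^{1-1/(2r)}+t(K\log n)^{1/2}\}\le C\sqrt n\,\delta_nt,$$

where we used $(K\log n)^{1/2}\le K+\log n$. Thus the centered excess criterion has expected supremum at most $C\delta_nt$ on $\{D(f)\le t\}$.

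For large $s$, Markov's inequality bounds the probability that the minimizer lies in the shell $2^s\delta_n<D(f)\le2^{s+1}\delta_n$ by $C2^{-s}$. Summing gives $\|f_{\bar\theta}(u)-f_{\theta_0}(u)\|_2=O_p(\delta_n)$. By (A5)(a), $\tilde H$ is consistent, so Lemma S4 applies to $\bar\theta$. Passing to $\tilde\theta$ costs $O(h^r)$. ∎

### S4. Proof of Theorem 1

Let $T_1,\mathcal M_1,\varrho,\eta$ correspond to $(\tilde\theta,V)$.

**Step 1: continuity.** Lemma 1 and the bounded $C^2$ norms imply that $\tilde\psi_j-\psi_{0j}\to0$ in $C^1(I_j)$ and $\tilde F-F_0\to0$ in $C^1(Q)$, in probability.

For unit $v$, the functions $\varrho-\varrho_0$ and $v^\top(\varrho\eta-\varrho_0\eta_0)$ have integrals $O_p(\delta_n)$ against bounded Lipschitz test functions, uniformly in $v$. They are uniformly smooth by Lemma S2(a), so mollification shows that they tend to zero uniformly. Hence (A4) holds for $(\tilde\theta,V)$, with smaller constants and probability tending to one.

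It follows that $\mathbf s$, and hence $\mathbf z$ and $\mathbf q$, approach their true versions uniformly. All coefficient functions in (2.4) are uniformly Lipschitz. For $V'=V$ or $W^{(j)}$, we obtain

$$\sup_{\|a\|=1}E\langle a,T_1(V')-T_0(u)\rangle^2=o_p(1),\qquad\|\mathcal M_1-\mathcal M_0\|_{\rm op}=o_p(1). \tag{S.4}$$

The projections onto $\mathcal T_{\tilde H}$ and $\mathcal T_{H_0}$ differ by $O_p(\delta_n)$. By Lemma S4, $\mathcal M_1^-$ exists with probability tending to one, and $\|\mathcal M_1^--\mathcal M_0^-\|_{\rm op}=o_p(1)$.

**Step 2: the estimated instrument.** Consider any derivative of order at most $J+d$ of the kernel estimator. Its root mean square stochastic error is at most $C(K/n)^{1/2}\hbar^{-J-2d}$. By Lemma S2(a,c), its bias is at most $C(\hbar^M+\hbar^{-2J-2d}\tau^J)$. The sum is at most

$$CK^{1/2}n^{-1/2+1/(8r+4)}\le C\{Kn^{-1/2}+n^{-r/(2r+1)}\}\le C\delta_n.$$

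Sobolev embedding gives $\|\hat\varrho-\varrho\|_{C^J(Q)}+\|\hat\eta-\eta\|_{C^J(Q)}=O_p(\delta_n)$. Hence $\sup_v\|\hat T(v)-T_1(v)\|=O_p(\delta_n)$.

The $j$th derivatives of $\tilde g'$ and $\tilde\psi_k'$ are $O(h^{-j})$, and $\mathbf z$ is bounded in every $C^j$. So Lemma S2(c) applies, with $\Lambda=O_p(h^{-J})$, to the summands of $\langle a,U\rangle$ and $\langle a,\hat{\mathcal M}\Delta\rangle$ for unit $a,\Delta$.

The summands of $U$ and $\hat{\mathcal M}$ have mean squared Hilbert–Schmidt norms $O_p(K)$ and $O_p(K^2)$. Therefore

$$\|U-EU\|=O_p\{(K/n)^{1/2}\},\qquad\|\hat{\mathcal M}-\mathcal M_1\|_{\rm op}=O_p(\delta_n).$$

**Step 3: the rate.** With $B=H_0A^{-1}$, we have $E(Y\mid V)=F_0(BV-Bb)$. Absorb the shift $Bb=O_p(\alpha)$ into the components. The resulting parameter is within $O_p(\delta_n)$ of $\tilde\theta$ in the sense of Lemma S3.

Both $\hat T$ and $T_1$ vanish unless $\tilde Hv\in Q$. So replacing $\hat T$ by $T_1$ in $E[\hat T(V)\{Y-f_{\tilde\theta}(V)\}]$ costs $O_p(\delta_n^2)$. Lemmas S2(c) and S3 give

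$$EU=\mathcal M_1(B-\tilde H)+O_p(\delta_n^2).$$

Now $B-\tilde H=(H_0-\tilde H)-H_0(A-I)+O_p(\alpha^2)$, and $H_0-\tilde H$ is within $O_p(\delta_n^2)$ of $\mathcal T_{\tilde H}$. Consequently,

$$\check H-H_0=\mathcal M_1^-\big[U-EU-\mathcal M_1\{H_0(A-I)\}\big]+O_p(\delta_n^2). \tag{S.5}$$

The right side is $O_p(\rho_n)$. Every column of the averaged estimator therefore has error $o_p(\lambda^*)$, simultaneously. This proves (i) and (ii).

**Step 4: normality.** Under the conditions of (iii), both $\delta_n^2$ and the remainder rate in Lemma S1 are $o(n^{-1/2})$. Steps 1 and 2, the identity $\sum_j\varpi_j=1$ and Chebyshev's inequality give

$$\langle a,\mathcal M_1^-(U-EU)\rangle=\mathbb P_4\langle a,\mathcal M_0^-T_0(u)\rangle\varepsilon+o_p(n^{-1/2}).$$

Split $H_0(A-I)$ into its components tangent and normal to $\mathcal T_{H_0}$. On the tangent component, $\mathcal M_1^-\mathcal M_1$ and $\mathcal M_0^-\mathcal M_0$ agree up to $O_p(\alpha\delta_n)$. The normal component is

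$$\tfrac12H_0(A+A^\top-2I)H_0^\top H_0.$$

Since $\Xi+\Xi^\top=I-uu^\top$, Lemma S1 applied to the $d^2$ entries of $H_0(A+A^\top-2I)H_0^\top$ shows that it is $O_p(n^{-1/2})$. By (S.4), $\mathcal M_1^-\mathcal M_1$ may thus be replaced by $\mathcal M_0^-\mathcal M_0$ in (S.5). Applying Lemma S1 again and averaging over the four orderings gives

$$\langle a,\hat H-H_0\rangle=\frac1n\sum_{i=1}^n\langle a,\zeta_i\rangle+o_p(n^{-1/2}).$$

The two terms of $\zeta$ are centered and uncorrelated. Moreover,

$$1=\langle a,\mathcal M_0^-\mathcal M_0a\rangle=E\{\langle a,\mathcal M_0^-T_0\rangle\nabla F_0^\top au\}.$$

The Cauchy–Schwarz inequality and (A2) give $\sigma_a^2\ge c$.

The first term of $\langle a,\zeta\rangle$ has bounded moments. The second is a centered quadratic form in $u$ whose matrix has Frobenius norm at most $C\kappa$. Diagonalizing it and using (A3) bounds its $L^6$ norm by $C\sqrt K\kappa\le C\kappa^{5/4}=o(n^{5/16})$. Hence $n^{-2}E\langle a,\zeta\rangle^6\to0$, and Lyapunov's theorem proves (iii). ∎

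### S5. Proof of Theorem 2

Fix a small $\epsilon_0>0$ and an integer $N\ge2/\epsilon_0$. Put $\omega=n^{\epsilon_0}/\tau_*$ and $s=r+d(r-1)$. Call a function $D=D_\omega$ on $\mathcal U$ *negligible* if

$$\Big|\int D\chi\Big|\le C\omega^{-N}\|\chi\|_{W^{N,1}}$$

for all $\chi\in W^{N,1}(\mathbb R^d)$ supported in $\mathcal U$.

Functions that are uniformly $O(\omega^{-N})$ are negligible. By integration by parts, so is $B(x)e^{i\xi^\top x}$ when $\|\xi\|\ge\omega/2$ and $B$ is bounded in $C^N$. The notion is unchanged by the smooth change of variables $y=\psi_*(x)$.

**Step 1: negligible differences cannot be detected.** Suppose that two regression functions differ by $D(H_*u)$, with $D$ negligible. Condition on the times of one subject, and let $\mathcal L(z\mid u)$ be the normal density of its measurements. The total variation distance between the two laws of $(Z,Y)$ is

$$\int\Big|\int D(x)\chi_z(x)\,dx\Big|\,dz,$$

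where $\chi_z(x)$ is the integral of $p_u(u)\mathcal L(z\mid u)$ over $\{H_*u=x\}$.

A derivative of $\mathcal L$ along a row of $H_*$ is a derivative of a standard normal density along a vector of length at most $1/\tau_*$. Leibniz's rule and (A3) give $\int\|\chi_z\|_{W^{N,1}}dz\le C\tau_*^{-N}$. For the whole sample, the total variation distance is thus at most $Cn(\omega\tau_*)^{-N}\to0$. By Le Cam's two-point argument, the separation between two such parameters is a lower rate.

**Step 2: resonance.** The next lemma shows that the model can imitate *any* sufficiently small smooth perturbation.

**Lemma S5.** *Let $G=G_\omega$ be bounded in every $C^k$ on a fixed neighborhood of $\psi_*(\mathcal U)$, and let $\mathcal K$ be a compact interval. There are real functions $g_\omega,f_1,\dots,f_d$ with $\|g_\omega-g_*\|_{C^r(\mathcal K)}+\sum_j\|f_j\|_{C^r(\mathbb R)}\to0$ such that*
$$g_\omega\Big(\sum_j\{y_j+f_j(y_j)\}\Big)-g_*\Big(\sum_jy_j\Big)-\omega^{-s-\epsilon_0}G(y)$$
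*is negligible.*

*Proof.* Cut off $g_*$ and $G$ outside the relevant compact sets, and extend them periodically. Truncate their Fourier series at frequency $\omega^\sigma$, where $\sigma\in(0,1)$ is chosen below. This gives sums

$$\sum_\nu b_\nu e^{i\nu t}\qquad\text{and}\qquad\sum_{l=1}^La_le^{i\xi_l^\top y},$$

with $L\le C\omega^{d\sigma}$ and $\sum_\nu|b_\nu|(1+|\nu|)^r+\sum_l|a_l|\le C$. The truncation errors are $O(\omega^{-N})$ in $C^r$.

Choose positive integers $N_1,\dots,N_L\le\bar N=(2L+1)^N+1$ such that $\sum_lk_lN_l\ne0$ for every integer vector $k$ with $0<|k|_1\le N$. A greedy choice works, since at most $(2L+1)^N$ values are forbidden at each step. Put

$$\omega_l=\omega N_l,\qquad\beta=\frac{\omega^{-\sigma}}{L(\omega\bar N)^r},\qquad f_j(t)=-\beta\sum_{l=1}^L\sin\{(\omega_l-\xi_{lj})t\}.$$

Then $\|f_j\|_{C^r}\le C\omega^{-\sigma}$.

Let $\mathsf J_k$ be the Bessel functions. The Jacobi–Anger identity $e^{-iz\sin t}=\sum_k\mathsf J_k(z)e^{-ikt}$ gives

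$$e^{i\varkappa\{t+f_j(t)\}}=\sum_{k\in\mathbb Z^L}\Big\{\prod_l\mathsf J_{k_l}(\varkappa\beta)\Big\}\exp\Big[i\Big\{\varkappa-\sum_lk_l(\omega_l-\xi_{lj})\Big\}t\Big].$$

For $|\varkappa|\le\omega\bar N$ we have $2L|\varkappa|\beta\le1/\omega$, because $r\ge2$. Also $|\mathsf J_k(z)|\le|z|^{|k|}$, and at most $(2L)^q$ vectors have $|k|_1=q$. The coefficients therefore have bounded absolute sum, and those with $|k|_1\ge N$ have absolute sum $O(\omega^{-N})$.

For large $\omega$, the choice of the $N_l$ ensures that every remaining frequency has modulus at least $\omega/2$, with one exception:

- For $\varkappa=\nu$, the exception is $k=0$, with frequency $\nu$.
- For $\varkappa=\omega_l$, it is the $l$th unit vector, with frequency $\xi_{lj}$.

Multiply over $j$, and write $t_\omega=\sum_j\{y_j+f_j(y_j)\}$. Up to uniformly negligible functions,

$$e^{i\nu t_\omega}=\mathsf J_0(\nu\beta)^{Ld}e^{i\nu\sum_jy_j},\qquad e^{i\omega_lt_\omega}=B_le^{i\xi_l^\top y},$$

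where $B_l=\{\mathsf J_1(\omega_l\beta)\mathsf J_0(\omega_l\beta)^{L-1}\}^d\ge c(\omega\beta)^d$ and $\mathsf J_0(\nu\beta)^{Ld}\to1$ uniformly. Define

$$g_\omega(t)=\operatorname{Re}\Big\{\sum_\nu\frac{b_\nu e^{i\nu t}}{\mathsf J_0(\nu\beta)^{Ld}}+\omega^{-s-\epsilon_0}\sum_l\frac{a_le^{i\omega_lt}}{B_l}\Big\}.$$

The first sum converges to $g_*$ in $C^r(\mathcal K)$. The second term has $C^r$ norm at most

$$C\omega^{-s-\epsilon_0}(\omega\bar N)^r(\omega\beta)^{-d}=C\omega^{-\epsilon_0}\bar N^{r(d+1)}(L\omega^\sigma)^d.$$

This tends to zero when $\sigma$ is small in terms of $\epsilon_0,N,r,d$. The coefficients of $g_\omega$ then have bounded absolute sum, so the total error is negligible. ∎

Apply the lemma with a large interval $\mathcal K$. Use the link $g_\omega$ and the components $\psi_{*j}+f_j\circ\psi_{*j}$. Renormalize them by affine maps tending to the identity, and splice the link with $g_*$ outside the relevant range. We obtain the following statement.

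**(R)** For $G$ bounded in every $C^k$ near $\mathcal U$, and all large $n$, some member of $\Theta_*$ with $H=H_*$ has $F=F_*+\omega^{-s-\epsilon_0}G$ up to a negligible function.

**Step 3: the hypotheses.** We treat the two terms of each rate separately. The classical terms hold even when the scores are revealed. A rotation through the angle $n^{-1/2}$ has bounded Kullback–Leibler divergence, which gives $n^{-1/2}$.

For $n^{-r/(2r+1)}$, perturb $g_*$ by about $1/t$ disjoint bumps of width $t=n^{-1/(2r+1)}$ and height $ct^r$, inside $\Psi_*(Q)$. The divergences are at most $Cc^2/t$. The Varshamov–Gilbert bound gives $e^{c'/t}$ hypotheses separated by order $t^r$, and Fano's lemma applies (Tsybakov, 2009, Chapter 2).

For the discretization terms we may assume that $\tau_*\ge1/n$, since otherwise the classical terms dominate. For each fixed $q$ and sufficiently small $\epsilon_0$, we then have $\omega^{-q-\epsilon_0}\ge n^{-\epsilon}\tau_*^q$.

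*(i)* Compare $g_*$ with $g_*+c\omega^{-r}\sin(\omega\,\cdot)$. The regression functions differ by a negligible function. By the Riemann–Lebesgue lemma, the separation in $\mathcal D$ is of order $\omega^{-r}$.

*(ii)* Let $O_\vartheta$ rotate the first two coordinates through $\vartheta=\omega^{-s-\epsilon_0}$. Then $F_*(O_\vartheta x)=F_*(x)+\vartheta G(x)$, with $G$ bounded in every $C^k$. By (R), the parameter $(O_\vartheta H_*,g_*,\psi_*)$ cannot be distinguished from a parameter with $H=H_*$. Their matrices differ by at least $\vartheta$.

*(iii)* Write $F_*(x)=\Phi(t)$, where $t=\psi(x_1)+x_2$ and $\psi(x_1)=(x_1+x_0)^2/2$. Take $\vartheta=\omega^{-2r-\epsilon_0}$, and put

$$x_1^\vartheta=x_1\cos\vartheta+x_2\sin\vartheta,\qquad x_2^\vartheta=x_2\cos\vartheta-x_1\sin\vartheta.$$

Use these rotated indices, and replace $\psi$ on $\mathcal U_1$ by

$$\psi(z)+\vartheta\{z+\psi(z)\psi'(z)\}+2\{\vartheta\psi'(z)\}^{1/2}\sin(\omega z).$$

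The perturbation tends to zero in $C^r$, since $\vartheta^{1/2}\omega^r\to0$. After a cutoff and renormalization, this defines a member of $\Theta_*$.

Regard its regression function as a smooth function of $x$ and of the phase $\omega x_1^\vartheta$, and expand it in a Fourier series in the phase. The coefficients are summable in $C^N$, uniformly in $\vartheta$, so the nonconstant modes are negligible.

The constant mode is smooth and even in $\vartheta^{1/2}$. By Taylor's formula it equals

$$\Phi(t)+\vartheta\,\psi'(x_1)\{t\Phi'(t)+\Phi''(t)\}+\vartheta^2G(x),$$

with $G$ bounded in every $C^k$. The middle term vanishes because $\Phi''(t)=-t\Phi'(t)$. Since $s=3r-2$, we have $\vartheta^2\le\omega^{-s-\epsilon_0}$. Hence (R) supplies an indistinguishable parameter with $H=H_*$, at separation at least $\vartheta$.

All the matrices used have the row space of $H_*$.

**Step 4: the conditions on $\Theta_*$.** Conditions (A1)–(A3) are immediate. Conditions (A4) and (A5)(b,c) persist on a small neighborhood of $\theta_*$, by the continuity argument in Step 1 of Section S4. Once the radius is below $c_*/2$, Lemma S4 gives (A5)(a).

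In Example 1, (A4) is clear. For (A5)(b), the operator $\partial_j\partial_k(\partial_j-\partial_k)$ annihilates the closure of $\mathcal N$, in the sense of distributions. It also annihilates every entry of $\mathbf s$ except $s_{jk}$ and $s_{kj}$.

Modulo additive functions, $s_{jk}$ is a nonzero multiple of $x_jx_k$. Here $x_j$ is affine in $(y_j+\text{const})^{1/2}$ for $j<d$, and $x_d$ is affine in $y_d$. So the operator does not annihilate $s_{jk}$. Hence $\langle\Omega,\mathbf z^\circ\rangle=0$ forces $\Omega=0$, which gives (A5)(b) because the space of skew matrices is finite dimensional.

For (A5)(c), the inactive scores are independent of $x$, and the coordinates of $\nabla F_*$ are linearly independent on every open subset of $\mathcal U$. Thus $E(w\nabla F_*\nabla F_*^\top)$ is positive definite and does not depend on $K$. ∎
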